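# Towards Minimax-Optimal Spectral-Temporal Graph Neural Networks for Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expressiveness results for graph-based forecasters do not say how accurately these models can forecast. We answer this question, in the worst case, for stationary Markov dynamics on graphs, linear or not. The benchmark is an oracle that knows the dynamics and the state of the whole network. We prove that one spectral-temporal filter, whose coefficients do not depend on the graph, is exactly minimax among all forecasters with the same receptive field. We then determine how large that field must be. Coming within a factor $1+\varepsilon$ of the oracle at horizon $H$ takes $\Theta(\min\{H,H^{1/\sigma}\log^{1-1/\sigma}(1/\varepsilon)\})$ hops, however long the input window is. Here $\sigma=2-2\alpha/\pi$, and the angle $\alpha$ measures the irreversibility of the dynamics. Ignoring the graph altogether costs at most a factor $2/(1-\sin\alpha)$ in mean squared error, and at most $4/3$ for reversible diffusions. Both constants are sharp. No bound depends on the size of the network or on a mixing time.

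## 1 Introduction

Graph neural networks (GNNs) forecast a time series by combining its past with that of its neighbours. Jin et al. [1] abstract these models as *spectral-temporal GNNs* (SPTGNNs), which pair graph filters of degree $K$ with temporal filters on a window of length $T$. They study which outputs a linear SPTGNN can produce from a given input, and which nodes it can tell apart.

Neither property determines forecast error. In particular, neither explains why linear models with small $K$ perform well [1], or why models without a graph are often competitive [2]. We therefore ask:

> **Q1.** Can another architecture with the same receptive field guarantee better forecasts?
>
> **Q2.** How many hops are needed at horizon $H$, and can a longer window replace them?
>
> **Q3.** How much is lost by ignoring the graph?
>
> **Q4.** Which filters attain these limits?

We compare each forecaster with the Bayes-optimal forecaster that sees the entire network. The answers depend on one parameter, the irreversibility angle of the dynamics. Our contributions are the following.

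- **Optimality (Q1).** A single spectral-temporal filter has the same worst-case guarantee as arbitrary nonlinear forecasters tailored to each system.
- **A receptive-field law (Q2, Q4).** We determine the necessary number of hops up to constants, and give explicit filters attaining it. Its growth runs continuously from $\sqrt H$ to $H$ as the angle increases.
- **The value of the graph (Q3).** We find the exact largest factor by which any model can improve on a graph-free linear forecaster.

Section 2 reviews earlier work and Section 3 defines the setting. Section 4 states the theorems, Section 5 gives an explicit model, and Section 6 evaluates examples. The proofs are in Appendix A.

## 2 Related Work

### 2.1 Time Series Forecasting

Linear models that treat each series separately are strong empirical baselines [2]. Minimax linear prediction over a class of spectra goes back to Hosoya [3] and Franke [4], and we use their idea of a least favourable mixture. Muth [5] showed that exponential smoothing is optimal for a random walk observed in noise.

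### 2.2 Spatio-Temporal Graph Neural Networks

The theory of these networks mostly concerns Weisfeiler–Leman distinguishability [1], [6]. Isufi et al. [7] construct forecasters for linear processes that are stationary in time and over the graph. Reza and Faraji [8] study when temporal histories can replace spatial sensors in reconstructing a state.

### 2.3 Spectral Graph Neural Networks

Wang and Zhang [9] prove universality of linear spectral GNNs on a fixed input. Ravi [10] relates network depth to polynomial approximation of a static map.

The relevant approximation theory is classical. The monomial $\lambda^H$ can be approximated on $[-1,1]$ in degree about $\sqrt H$ [11]. Chebyshev expansions give locality bounds for reversible random walks [12] and for many-body systems [13]. Hochbruck and Lubich [14] obtain the exponents of our Theorem 3 in upper bounds for approximating the exponential of a sectorial matrix.

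## 3 Preliminary

**Network Dynamics.** A *system* consists of a finite undirected graph, a target node $v$, and a stationary Markov chain $(X_t)_{t\in\mathbb Z}$. The value $X_t$ assigns to each node a state in a standard Borel space. The chain is *local*: for every node set $U$, the conditional law of $X_{t+1}(U)$ given $X_t$ depends only on the states of $U$ and its neighbours. The series to be forecast is $y_t=\varphi(X_t)$, where $\varphi$ is a real square-integrable function of the state of $v$.

Write $(Pu)(x)=\mathbb E[u(X_1)\mid X_0=x]$. This is a contraction on $L^2$ of the stationary law. The oracle predicts $y_H$ by $(P^H\varphi)(X_0)$, and its *risk*, or mean squared error, is
$$R=\|\varphi\|^2-\|P^H\varphi\|^2 .$$
By the Markov property, no function of the network's past has smaller risk.

**Irreversibility.** For a contraction $A$ on a real Hilbert space, put $\mathcal E_A(u)=\|u\|^2-\|Au\|^2$.

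**Definition 1.** Let $0\le\alpha<\pi/2$. The contraction $A$ has *angle at most $\alpha$* if
$$|\langle Au,w\rangle-\langle u,Aw\rangle|\le\tan\alpha\,\sqrt{\mathcal E_A(u)\,\mathcal E_A(w)}\qquad\text{for all }u,w. \tag{1}$$
The angle of a system is that of $P$.

This operator class is due to Arlinskiĭ [15]. For $A=P$, the left side is the asymmetry between "$w$ leads $u$" and "$u$ leads $w$". The quantity $\mathcal E_P(u)$ is the variance of the unpredictable part of $u(X_1)$.

Angle zero means that the chain is reversible. For examples, let $W$ be a symmetric matrix supported on the edges and the diagonal, with entries of either sign. Both of the following are reversible:

- $X_{t+1}=WX_t+\text{standard Gaussian noise}$, where $\|W\|<1$;
- spins $X_{t+1}(u)\in\{\pm1\}$, drawn independently with means $\tanh((WX_t)_u)$.

Irreversible examples are also plentiful. If $\|Pu\|\le\rho\|u\|$ for all mean-zero $u$, with $\rho<1$, then (1) holds with $\tan\alpha=2\rho/(1-\rho^2)$.

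## 4 A Minimax Framework for Spectral-Temporal Graph Neural Networks

### 4.1 General Formulation

A *$(K,T)$-forecaster* is any measurable function of the states within $K$ hops of $v$ at times $0,-1,\dots,1-T$. It may be tailored to the system.

**Definition 2.** The *price of locality* $\Gamma_\alpha(K,T,H)$ is the least $\gamma$ such that every system of angle at most $\alpha$ has a $(K,T)$-forecaster of $y_H$ with risk at most $\gamma R$.

By locality, $P^k\varphi$ depends only on the states within $k$ hops of $v$. Hence $\Gamma_\alpha=1$ for $K\ge H$. It also follows that real polynomials $\theta_0,\dots,\theta_{T-1}$ of degree at most $K$ define a $(K,T)$-forecaster
$$\hat y=\sum_{j=0}^{T-1}\big(\theta_j(P)\varphi\big)(X_{-j}). \tag{2}$$
We call (2) a *spectral-temporal filter*.

Suppose that the node states are the scalar readings and that $\mathbb E[X_{t+1}\mid X_t]=(I-\tau\hat L)X_t$, with $\hat L$ the normalized Laplacian. Then (2) is the $v$-th entry of $\sum_j\theta_j(I-\tau\hat L)X_{-j}$. This is a linear SPTGNN with one temporal filter for each of its $K+1$ graph basis polynomials.

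**Theorem 1 (Minimax optimality).** *Suppose $\Gamma_\alpha(K,T,H)$ is finite. There are polynomials $\theta_j$, depending only on $(\alpha,K,T,H)$, for which (2) has risk at most $\Gamma_\alpha(K,T,H)\,R$ on every system of angle at most $\alpha$.*

*For $\alpha=0$, the value $\Gamma_0$ is unchanged if one allows only scalar systems $X_{t+1}=WX_t+\text{standard Gaussian noise}$ on paths, with $W$ symmetric.*

### 4.2 Forecasting Power of Spectral-Temporal GNNs

**Reversible Dynamics.** Let $S_H$ be a sum of $H$ independent uniform signs.

**Theorem 2.** *Let $1\le K<H$ and $T\ge1$, and put $p=\Pr(|S_H|>K)$. Then*
$$(p/400)^2\le\Gamma_0(K,T,H)-1\le7p^2 .$$

Influence can travel $H$ hops in $H$ steps. Nevertheless, order $\sqrt H$ hops contain nearly all the predictive information, even for nonlinear dynamics that mix arbitrarily slowly. A longer window changes the worst-case excess risk by at most an absolute constant factor.

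**General Dynamics.** The next theorem is our main result.

**Theorem 3 (Receptive-field law).** *Let $0\le\alpha<\pi/2$ and $\sigma=2-2\alpha/\pi$. There are $c,C>0$, depending only on $\alpha$, such that for all $1\le K<H$ and $T\ge1$,*
$$c\,e^{-C\Lambda}\le\Gamma_\alpha(K,T,H)-1\le C\,e^{-c\Lambda},\qquad \Lambda=(K^\sigma/H)^{1/(\sigma-1)} .$$
*The upper bound is attained by a filter (2) with $T=1$.*

Solving for $K$ answers Q2. For $\varepsilon\le\varepsilon_0(\alpha)$ and every $T$, the least $K$ with $\Gamma_\alpha\le1+\varepsilon$ is
$$\Theta_\alpha\Big(\min\big\{H,\ H^{1/\sigma}\log^{1-1/\sigma}(1/\varepsilon)\big\}\Big).$$

### 4.3 Design of Graph-Free Filters

The next theorem concerns $K=0$. Its forecasters use only past readings, so the state may be hidden and the dynamics need not be local.

**Theorem 4 (Value of the graph).**

1. *On every system of angle at most $\alpha$, the forecast $\hat y=y_{-H}$ has risk at most $\dfrac{2}{1-\sin\alpha}R$.*
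2. *If $P$ is self-adjoint and $P^H$ is positive semidefinite, the forecast $\hat y=\sum_{j\ge0}2^{-j-1}y_{-jH}$ has risk at most $\frac43R$.*

*For $H=1$, neither constant can be lowered, even by nonlinear functions of the entire past of $y$ that are tailored to the system.*

Part 2 covers every reversible chain at even horizons. It also covers every regularly sampled reversible continuous-time process at all horizons. On such data, no model can reduce the root mean squared error of this untrained smoother by more than $1-\sqrt{3/4}\approx13.4\%$.

### 4.4 Connection to Related Work

Our upper bounds adapt the approximations of [11], [12], [14] so that the error is relative to the oracle risk. That risk can be arbitrarily small compared with the variance of the series.

Lower bounds for polynomial approximation do not by themselves limit forecasters, which may be nonlinear and may use history. Theorem 1 handles nonlinearity, and Lemma 2 in the appendix handles history.

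At $\alpha=0$, the factor 2 in Theorem 4 is the conditionally independent copy argument of Cover and Hart [16]. The underlying covariance identity is familiar from [17].

## 5 Methodology: Clipped Chebyshev Convolution

The filter behind Theorem 2 is explicit. Let $k_0\in\{K-1,K\}$ have the parity of $H$, and let $\mathsf T_k(\cos\omega)=\cos k\omega$. We have $\lambda^H=\mathbb E\,\mathsf T_{|S_H|}(\lambda)$. Define
$$q(\lambda)=\mathbb E\,\mathsf T_{\min(|S_H|,\,k_0)}(\lambda),\qquad \hat y=(q(P)\varphi)(X_0). \tag{3}$$
The high-degree coefficients are moved to degree $k_0$ instead of being discarded. This makes $q$ exact at $\lambda=\pm1$, where the oracle risk vanishes. For $\alpha>0$, Appendix A.4 replaces Chebyshev polynomials by Faber polynomials.

## 6 Evaluation

Our evaluation is analytic, and we report no experiments.

**Degrees at Standard Horizons.** Hoeffding's inequality gives $7p^2\le28e^{-K^2/H}$. On reversible systems, filter (3) is therefore within 1% of the oracle with $K=28$ at $H=96$, and with $K=52$ at $H=336$.

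**Necessity of an Angle Bound.** Take a path with nodes $v=0,1,\dots,H$. At each step, node $k<H$ copies node $k+1$, and node $H$ draws a fresh sign. The oracle predicts $y_H$ without error. For $K<H$, everything a $(K,T)$-forecaster sees is independent of $y_H$. So no finite guarantee holds for unrestricted dynamics.

## 7 Conclusion

Spectral-temporal filters are minimax-optimal local forecasters. Irreversibility determines both the receptive field they need and the largest benefit that a graph can bring.

These results concern stationary data, squared loss and worst-case systems. For $K\ge1$ the forecaster sees the states of nearby nodes, and for nonlinear dynamics the features $P^k\varphi$ must be learned. We do not bound the cost of learning them. The best constants in Theorem 3 remain open.

## References

[1] M. Jin et al., "Towards expressive spectral-temporal graph neural networks for time series forecasting," arXiv:2305.06587.

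[2] A. Zeng, M. Chen, L. Zhang, Q. Xu, "Are Transformers effective for time series forecasting?" *AAAI*, 2023.

[3] Y. Hosoya, "Robust linear extrapolations of second-order stationary processes," *Ann. Probab.* 6, 1978.

[4] J. Franke, "Minimax-robust prediction of discrete time series," *Z. Wahrsch. Verw. Gebiete* 68, 1985.

[5] J. F. Muth, "Optimal properties of exponentially weighted forecasts," *J. Amer. Statist. Assoc.* 55, 1960.

[6] J. Gao, B. Ribeiro, "On the equivalence between temporal and static equivariant graph representations," *ICML*, 2022.

[7] E. Isufi, A. Loukas, N. Perraudin, G. Leus, "Forecasting time series with VARMA recursions on graphs," *IEEE Trans. Signal Process.* 67, 2019.

[8] M. Reza, F. Faraji, "Space-time information interchangeability in dynamical systems," arXiv:2608.07728.

[9] X. Wang, M. Zhang, "How powerful are spectral graph neural networks," *ICML*, 2022.

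[10] N. Ravi, "What sets the depth of a graph neural network on a power grid," arXiv:2612.00581.

[11] D. J. Newman, T. J. Rivlin, "Approximation of monomials by lower degree polynomials," *Aequationes Math.* 14, 1976.

[12] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.* 109, 1985.

[13] D. Gosset, Y. Huang, "Correlation length versus gap in frustration-free systems," *Phys. Rev. Lett.* 116, 2016.

[14] M. Hochbruck, C. Lubich, "On Krylov subspace approximations to the matrix exponential operator," *SIAM J. Numer. Anal.* 34, 1997.

[15] Yu. M. Arlinskiĭ, "A class of contractions in Hilbert space," *Ukrainian Math. J.* 39, 1987.

[16] T. Cover, P. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inf. Theory* 13, 1967.

[17] J. S. Liu, W. H. Wong, A. Kong, "Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes," *Biometrika* 81, 1994.

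[18] S. Janson, *Gaussian Hilbert Spaces*, Cambridge, 1997.

[19] K. Fan, I. Glicksberg, A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. Amer. Math. Soc.* 8, 1957.

[20] T. Kövari, Ch. Pommerenke, "On Faber polynomials and Faber expansions," *Math. Z.* 99, 1967.

[21] M. Crouzeix, C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM J. Matrix Anal. Appl.* 38, 2017.

[22] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge, 1995.

## Appendix A: Proofs

### A.1 Properties of the Angle

Define the convex lens
$$\Omega=\{\lambda\in\mathbb C:\ |\lambda|\le1,\ \ 2|\operatorname{Im}\lambda|\le\tan\alpha\,(1-|\lambda|^2)\}.$$
It meets the unit circle only at $\pm1$. Parts (i) and (ii) below are known properties of Arlinskiĭ's class, and we include their short proofs.

**Lemma 1.**

(i) *Angle at most $\alpha$ is preserved by direct sums, restrictions to invariant subspaces, and products of commuting operators.*

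(ii) *If $A$ has angle at most $\alpha$, the numerical range of its complexification lies in $\Omega$. For $\lambda\in\Omega$, multiplication by $\lambda$ on $\mathbb C=\mathbb R^2$ has angle at most $\alpha$.*

(iii) *If $A$ has angle at most $\alpha$, then*
$$\|(I-A^2)u\|^2\le2\langle(I-A^2)u,u\rangle\le\frac{2}{1-\sin\alpha}\,\mathcal E_A(u).$$

*Proof.* (i) Restrictions are immediate, and direct sums follow from Cauchy–Schwarz. If $AB=BA$, then
$$\langle ABu,w\rangle-\langle u,ABw\rangle=\big[\langle ABu,w\rangle-\langle Bu,Aw\rangle\big]+\big[\langle Bu,Aw\rangle-\langle u,BAw\rangle\big].$$
Apply (1) to each bracket and then Cauchy–Schwarz, using
$$\mathcal E_A(Bu)+\mathcal E_B(u)=\mathcal E_{AB}(u),\qquad \mathcal E_A(w)+\mathcal E_B(Aw)=\mathcal E_{AB}(w).$$

(ii) Let $\psi=u+iw$ be a unit vector and $\lambda=\langle A\psi,\psi\rangle$. By (1),
$$2|\operatorname{Im}\lambda|\le\tan\alpha\,(\mathcal E_A(u)+\mathcal E_A(w))=\tan\alpha\,(1-\|A\psi\|^2)\le\tan\alpha\,(1-|\lambda|^2).$$
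For multiplication by $\lambda$, the left side of (1) is at most $2|\operatorname{Im}\lambda||u||w|$, and $\mathcal E(u)=(1-|\lambda|^2)|u|^2$.

(iii) Put $V=\langle(I-A^2)u,u\rangle$, $E=\mathcal E_A(u)$ and $Z=2V-E$. Expanding the square gives
$$Z=\mathcal E_A(Au)+\|(I-A^2)u\|^2,$$
which proves the first inequality. Inequality (1) with $w=Au$ gives $(Z-E)/2=V-E\le\tan\alpha\sqrt{EZ}$. Hence $\sqrt Z\le(\tan\alpha+\sec\alpha)\sqrt E$. Finally, $2V=E+Z$ and $1+(\tan\alpha+\sec\alpha)^2=2/(1-\sin\alpha)$. ∎

### A.2 Proof of Theorem 1

A *pair* $(A,b)$ consists of a contraction of angle at most $\alpha$ on a separable real Hilbert space, and a vector in that space. Put $R(A,b)=\|b\|^2-\|A^Hb\|^2$. Writing $b_j=\theta_j(A)b$, put
$$Q_\theta(A,b)=\|b\|^2-2\sum_j\langle A^{H+j}b,b_j\rangle+\sum_j\|b_j\|^2+2\sum_{i<j}\langle A^{j-i}b_i,b_j\rangle .$$
For a system, the Markov property shows that $Q_\theta(P,\varphi)$ is the risk of (2).

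**Step 1: Every pair comes from a system on which (2) is optimal.** An *isonormal process* is a centred Gaussian family $\xi(u)$ with covariance $\langle u,w\rangle$. Let $\zeta_t$ be independent isonormal processes. Consider the stationary chain of isonormal processes
$$\xi_{t+1}(u)=\xi_t(Au)+\zeta_{t+1}\big((I-A^*A)^{1/2}u\big).$$
Its transition operator is the second quantization of $A$, that is, the direct sum of the operators $A^{\otimes n}$ on symmetric tensors [18, Ch. 4]. Each $A^{\otimes n}$ is a product of $n$ commuting operators, each a direct sum of copies of $A$. By Lemma 1(i), the chain has angle at most $\alpha$.

Place this chain on the path $v=0,1,\dots,K+1$. Node $k\le K$ holds $\xi_t(A^kb)$, and node $K+1$ holds all coordinates of $\xi_t$ in an orthonormal basis. The next state of node $k\le K$ is a function of the state of node $k+1$ and of fresh noise. The last node evolves autonomously. So the system is local.

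Take $y_t=\xi_t(b)$. The oracle risk is $R(A,b)$, and (2) has risk $Q_\theta(A,b)$. A $(K,T)$-forecaster sees exactly the variables $\xi_{-j}(A^kb)$ with $k\le K$ and $0\le j<T$. By joint Gaussianity, the best forecaster is linear in them, so it has the form (2). Therefore
$$f_{A,b}(\theta)=Q_\theta(A,b)-\Gamma_\alpha R(A,b)$$
is a convex quadratic on $\mathbb R^{(K+1)T}$ with minimum at most $0$.

**Step 2: One $\theta$ works for all pairs.** The family $\{f_{A,b}\}$ is closed under convex combinations, because $\sum_i\mu_if_{A_i,b_i}$ comes from the pair $(\bigoplus A_i,\bigoplus\sqrt{\mu_i}\,b_i)$.

We use the theorem of the alternative [19]: if finitely many convex functions are never simultaneously negative, then some convex combination of them is everywhere nonnegative. With Step 1, it shows that finitely many sets $\{f_{A,b}\le\eta\}$ with $\eta>0$ always intersect.

These sets are closed, and one of them is compact. Indeed, take $A$ diagonal with distinct entries $\lambda_0,\dots,\lambda_K\in(0,1)$, and $b=(1,\dots,1)$. The quadratic part of $Q_\theta$ is then $\sum_{l,i,j}\theta_i(\lambda_l)\theta_j(\lambda_l)\lambda_l^{|i-j|}$, which is positive definite. Hence all the sets have a common point, and this is the required $\theta$.

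**Step 3: Scalar systems on paths.** Let $\Gamma'\le\Gamma_0$ be the value for these systems. Consider pairs in which $A$ is a finite symmetric matrix with $\|A\|<1$. Orthonormalize $b,Ab,A^2b,\dots$ in the inner product $\langle(I-A^2)u,w\rangle$, obtaining $u_0,u_1,\dots$.

Since $A$ is self-adjoint in this inner product, it acts on these vectors by a symmetric tridiagonal matrix $W$. The variables $X_t(k)=\xi_t(u_k)$ thus satisfy $X_{t+1}=WX_t+\text{standard Gaussian noise}$ on a path. Those within $K$ hops of node $0$ span the variables $\xi_t(A^kb)$, $k\le K$.

Steps 1 and 2 therefore apply to these pairs with $\Gamma'$ in place of $\Gamma_0$. They give $\theta$ with $Q_\theta(\lambda,1)\le\Gamma'(1-\lambda^{2H})$ on $(-1,1)$, and by continuity on $[-1,1]$. Integrating against the spectral measure of $\varphi$ gives risk at most $\Gamma'R$ on every reversible system. Hence $\Gamma'=\Gamma_0$. ∎

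The following consequence drives both lower bounds. Its conclusion does not involve $T$.

**Lemma 2.** *Suppose $\Gamma_\alpha(K,T,H)=1+\varepsilon$. For every $z\in[0,1)$ there is a polynomial $q_z$ of degree at most $K$ such that*
$$|\lambda^H-q_z(\lambda)|\le\frac{\sqrt\varepsilon\,|1-\lambda z|}{\sqrt{(1-|\lambda|^2)(1-z^2)}}\qquad\text{for all }\lambda\in\Omega\setminus\{\pm1\}.$$

*Proof.* Take $\theta$ from Step 2 and put $q_z=\sum_jz^j\theta_j$. By Lemma 1(ii), multiplication by $\lambda$ with $b=1$ is a pair. For this pair,
$$Q_\theta=\mathbb E\Big|\xi_H-\sum_j\theta_j(\lambda)\xi_{-j}\Big|^2,$$
where $\xi$ is the stationary complex autoregression with coefficient $\lambda$ and variance one. Expanding in its innovations gives
$$Q_\theta=1-|\lambda|^{2H}+(1-|\lambda|^2)\sum_{j\ge0}|h_j|^2,\qquad \sum_{j\ge0}h_jz^j=\frac{\lambda^H-q_z(\lambda)}{1-\lambda z}.$$
So $(1-|\lambda|^2)\sum_j|h_j|^2\le\varepsilon$. Apply Cauchy–Schwarz to the power series. ∎

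### A.3 Proof of Theorem 2

Let $k_0$ be as in Section 5, and put $n=k_0+2$. By parity, the events $|S_H|>K$, $|S_H|>k_0$ and $|S_H|\ge n$ coincide. We use the standard fact that a log-concave distribution on an arithmetic progression has log-concave tail probabilities.

**Upper bound.** The law of $S_H$ is log-concave. Hence $\mathbb E[S_H-k\mid S_H>k]$ is nonincreasing over $k<H$ of the parity of $H$. For even $H$ it is at most $\sqrt{2H}$ at $k=0$. For odd $H$ it is at most $1+\sqrt H$ at $k=-1$. So it is at most $2\sqrt H$ at $k=k_0$.

If $k-k_0$ is even, then $|\cos k\omega-\cos k_0\omega|\le\min\{2,|k-k_0||\sin\omega|\}$. For $q$ in (3) and $\lambda\in[-1,1]$, this gives
$$|\lambda^H-q(\lambda)|^2\le4p^2\min\{1,H(1-\lambda^2)\}\le\frac{4p^2}{1-1/e}(1-\lambda^{2H}).$$
The risk of (3) is $R+\|(P^H-q(P))\varphi\|^2$. By the spectral theorem, this is at most $(1+7p^2)R$.

**Lower bound.** Write $\Gamma_0=1+\varepsilon$. Apply Lemma 2 with $z=2r/(1+r^2)$, where $0\le r<1$. The function $G(\omega)=(\cos^H\omega-q_z(\cos\omega))\sin\omega$ satisfies
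$$|G(\omega)|\le\sqrt\varepsilon\,\frac{|1-re^{i\omega}|^2}{1-r^2}. \tag{4}$$

The term involving $q_z$ has no Fourier coefficient above frequency $K+1$, and $K+1\le n$. For $j\ge0$, the coefficient of $G$ at frequency $n+2+2j$ is therefore zero. Its coefficient at frequency $n+1+2j$ is $d_j/(2i)$, where
$$d_j=\Pr(S_H=n+2j)-\Pr(S_H=n+2j+2)=\frac{2(n+2j+1)}{H+1}\Pr(S_{H+1}=n+2j+1).$$

Average $G(\omega)e^{-i(n+1)\omega}(1-re^{-i\omega})^{-4}$ over the circle. By (4), the result has modulus at most $\sqrt\varepsilon/(1-r^2)^2$. Now expand the last factor in a power series and use $\binom{2j+3}{3}\ge(j+1)^3$. With $x=r^2$, we obtain
$$2\sqrt\varepsilon\ge(1-x)^2\sum_{j\ge0}(j+1)^3x^jd_j. \tag{5}$$

Summation by parts gives $\sum_j(j+1)d_j=p/2$. Define a random variable $Y\ge1$ by $\Pr(Y=j+1)=2(j+1)d_j/p$. Its law is a product of log-concave sequences, so $\Pr(Y>a+b)\le\Pr(Y>a)\Pr(Y>b)$ for integers $a,b\ge0$. Consequently,
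$$\tfrac16\mathbb EY^3\le\sum_{a,b,c\ge0}\Pr(Y>a+b+c)\le(\mathbb EY)^3\le(\mathbb EY^2)^{3/2}.$$

Put $m=\mathbb EY^3/\mathbb EY^2$ and choose $x=1-1/m$. Jensen's inequality under the $Y^2$-weighted law gives $\mathbb E[Y^2x^{Y-1}]\ge x^{m-1}\mathbb EY^2\ge\mathbb EY^2/e$. Thus (5) yields
$$2\sqrt\varepsilon\ge\frac p2\cdot\frac{(\mathbb EY^2)^3}{e\,(\mathbb EY^3)^2}\ge\frac{p}{72e}.$$
Since $144e<400$, the bound follows. ∎

### A.4 Proof of Theorem 3

Constants depend only on $\alpha$, and unnumbered ones may change from line to line. We use three published facts.

- **Faber polynomials [20].** The Faber polynomials $\Phi_k$ of a compact convex set have degree $k$ and modulus at most 2 on that set.
- **Numerical range [21].** If a rational function $g$ has no pole in the closed numerical range of a bounded operator $A$, then $\|g(A)\|$ is at most $1+\sqrt2$ times the supremum of $|g|$ there.
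- **Two-constants theorem [22].** Suppose a polynomial has modulus at most $M$ on a bounded domain, and at most $m\le M$ on a boundary set whose harmonic measure from $\lambda$ is $\omega_0$. Then its modulus at $\lambda$ is at most $m^{\omega_0}M^{1-\omega_0}$.

**Geometry of the lens.** Since $|1-\lambda^2|^2=(1-|\lambda|^2)^2+4(\operatorname{Im}\lambda)^2$, every $\lambda\in\Omega$ satisfies
$$1-|\lambda|^2\ge\cos\alpha\,|1-\lambda^2|,\qquad |\lambda|^{2H}\le e^{-H\cos\alpha\,|1-\lambda^2|}. \tag{6}$$

The map $\lambda\mapsto(\lambda-1)/(\lambda+1)$ sends the exterior of $\Omega$ onto the sector $|\arg|<\pi-\alpha=\sigma\pi/2$. So the conformal map $\Psi$ from $|w|>1$ onto that exterior is given by
$$\frac{\Psi(w)-1}{\Psi(w)+1}=\Big(\frac{w-1}{w+1}\Big)^{\sigma}.$$
It is odd, and analytic across the unit circle except at $\pm1$. On bounded subsets of $|w|\ge1$, the formula gives
$$c|w\mp1|^\sigma\le|\Psi(w)\mp1|\le C|w\mp1|^\sigma,\qquad|\Psi'(w)|\le C|w^2-1|^{\sigma-1}. \tag{7}$$

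**Upper bound.** Let $\Omega^+$ be the union of $\Omega$ and the closed discs of radius $1/H$ about $\pm1$. We first find a real polynomial $q$ of degree at most $K$ with
$$\eta:=\max_{\Omega^+}|\lambda^H-q(\lambda)|\le Ce^{-c\Lambda}. \tag{8}$$
For bounded $\Lambda$ we may take $q=0$, so assume that $\Lambda$ is large.

Let $q$ be the truncation at degree $K$ of the Faber expansion
$$\lambda^H=\sum_ka_k\Phi_k(\lambda),\qquad a_k=\frac1{2\pi i}\oint_{|w|=e^\delta}\Psi(w)^Hw^{-k-1}\,dw,$$
where $0<\delta\le1$ is arbitrary. The maximum principle gives $|\Phi_k(\Psi(w))|\le2|w|^k$. By (7), it follows that $|\Phi_k|\le2\exp(C_1kH^{-1/\sigma})$ on $\Omega^+$.

By (6) and (7), $|\Psi(e^{it})|\le1-c|\sin t|^\sigma$. Integrating $\Psi'$ radially and applying Young's inequality gives
$$|\Psi(e^{\delta+it})|\le1-c|\sin t|^\sigma+C\delta(\delta+|\sin t|)^{\sigma-1}\le1-\tfrac c2|\sin t|^\sigma+C_2\delta^\sigma .$$
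Hence $|a_k|\le CH^{-1/\sigma}\exp(C_2H\delta^\sigma-k\delta)$.

Choose $\delta=c_0(K/H)^{1/(\sigma-1)}$, where $0<c_0\le1$ and $C_2c_0^{\sigma-1}\le1/4$. Then $K\delta=c_0\Lambda$ and $H\delta^\sigma=c_0^\sigma\Lambda$. As $\Lambda$ is large, $\delta H^{1/\sigma}\ge\max\{1,2C_1\}$. Therefore
$$\eta\le CH^{-1/\sigma}e^{c_0\Lambda/4}\sum_{k>K}e^{-k\delta/2}\le Ce^{-c_0\Lambda/4},$$
which is (8).

Next add to $q$ the affine function that agrees with $\lambda^H-q$ at $\pm1$. The degree remains at most $K$. The new error $\Delta=\lambda^H-q$ vanishes at $\pm1$ and has modulus at most $C\eta$ on $\Omega^+$. The Schwarz lemma in the two discs, followed by (6), gives
$$|\Delta(\lambda)|\le C\eta\min\{1,H|1-\lambda^2|\}\le C\eta\,|1-\lambda^{2H}|\qquad(\lambda\in\Omega).$$

So $g=\Delta/(1-\lambda^{2H})$ has no pole in $\Omega$, and $|g|\le C\eta$ there. Lemma 1(ii) and [21] give $\|g(P)\|\le C\eta$. By Lemma 1(i), we may apply Lemma 1(iii) to $P^H$. This yields
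$$\|\Delta(P)\varphi\|^2\le C\eta^2\|(I-P^{2H})\varphi\|^2\le C\eta^2R .$$
The left side is the excess risk of $(q(P)\varphi)(X_0)$, which proves the upper bound.

**Lower bound.** Write $\Gamma_\alpha=1+\varepsilon$. We may assume $\varepsilon\le1$. Put $\ell=C_3(1+\Lambda)$, with $C_3\ge1$ to be chosen.

If $\ell>H/4$, then Theorem 2 and $p\ge2^{-H}$ give $\varepsilon\ge\Gamma_0-1\ge c\,4^{-H}\ge c\,e^{-6\ell}$, as required. So assume $\ell\le H/4$.

Apply Lemma 2 with $z=1-1/H$, and define
$$B(\lambda)=H(1-\lambda^2)q_z(\lambda),\qquad G(\lambda)=H(1-\lambda^2)\lambda^H-B(\lambda).$$
We have $1-z^2\ge1/H$, and $|1-\lambda z|\le|1-\lambda|+1/H$ on $\Omega$. Lemma 2 and (6) thus give
$$|G(\lambda)|\le C\sqrt\varepsilon\,(1+H|1-\lambda|)^{3/2}\qquad(\lambda\in\Omega). \tag{9}$$
By (6), $H|1-\lambda^2||\lambda|^H\le C$ on $\Omega$. Hence $|B(\lambda)|\le C(1+H|1-\lambda|)^{3/2}$ there.

Consider the function
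$$\frac{B(\Psi(w))}{w^{K+2}\,\big(1+H^{1/\sigma}(1-1/w)\big)^3}.$$
It is holomorphic on $|w|>1$ and at infinity, since $\deg B\le K+2$ and $\operatorname{Re}(1-1/w)\ge0$. By (7) and $3\sigma/2\le3$, it is bounded by a constant on the unit circle. By the maximum principle, it is bounded by that constant throughout.

Let $D$ be the closed disc $|\lambda-1|\le2\ell/H$. If $\Psi(w)\in D$, then $|w-1|\le C(\ell/H)^{1/\sigma}$ by (7). Also $KH^{-1/\sigma}=\Lambda^{1-1/\sigma}$. Together with the bound on $\Omega$, this shows that
$$|B(\lambda)|\le C\ell^3\exp\big(C\Lambda^{1-1/\sigma}\ell^{1/\sigma}\big)\qquad(\lambda\in D), \tag{10}$$
with $C$ independent of $C_3$.

Since $\Lambda\le\ell/C_3$ and $\ell\ge C_3$, we can fix $C_3$ so large that the right side of (10) is at most $e^{\ell/2}$. At $\lambda_*=1+\ell/H$ we have $|H(1-\lambda_*^2)\lambda_*^H|\ge2e^{\ell/2}$. Hence $|G(\lambda_*)|\ge1$.

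On $D$, (10) gives $|G|\le e^{C\ell}$. On the radius $[1-2\ell/H,1]\subset\Omega$, (9) gives $|G|\le\sqrt\varepsilon\,e^{C\ell}$. Slit $D$ along this radius. By scale invariance, the harmonic measure of the slit from $\lambda_*$ is an absolute constant $\omega_0>0$. The two-constants theorem gives
$$1\le|G(\lambda_*)|\le\varepsilon^{\omega_0/2}e^{C\ell}.$$
Therefore $\varepsilon\ge e^{-C(1+\Lambda)}$. ∎

### A.5 Proof of Theorem 4

**Part 1.** The risk of $y_{-H}$ is $2\langle(I-P^{2H})\varphi,\varphi\rangle$. Apply Lemma 1(i) and (iii) to $P^H$.

For sharpness, take two adjacent nodes with standard Gaussian states and independent standard noises:
$$X_{t+1}(1)=aX_t(2)+\sqrt{1-a^2}\,\zeta_{t+1},\qquad X_{t+1}(2)=bX_t(1)+\sqrt{1-b^2}\,\zeta'_{t+1}.$$
Choose $b=\tanh s$ and $a=\tanh(s+\kappa)$, where $\sinh\kappa=\tan\alpha$.

On linear functions, the left side of (1) is $|a-b||u_1w_2-u_2w_1|$, and $\mathcal E(u)=(1-a^2)u_1^2+(1-b^2)u_2^2$. So (1) holds on linear functions with the constant
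$$\frac{a-b}{\sqrt{(1-a^2)(1-b^2)}}=\sinh\kappa=\tan\alpha .$$
By second quantization, as in A.2, the system has angle at most $\alpha$.

Let $y_t=X_t(1)$. Its even and odd subsequences are independent Gaussian autoregressions with coefficient $ab$. The best one-step risk from the entire past of $y$ is therefore $1-a^2b^2$, while $R=1-a^2$. As $s\to\infty$, their ratio tends to $1+e^{2\kappa}=2/(1-\sin\alpha)$.

**Part 2.** Let $\mu$ be the spectral measure of $\varphi$ for $P^H$. It is supported on $[0,1]$, and $R=\int(1-\lambda^2)\,d\mu$. Summing geometric series shows that the smoother has risk
$$\int\Big(1-\frac{2\lambda}{2-\lambda}+\frac{2+\lambda}{3(2-\lambda)}\Big)d\mu=\int\frac{8(1-\lambda^2)}{3(2+\lambda-\lambda^2)}\,d\mu\le\frac43R .$$

For sharpness, let $\xi$ be a Gaussian autoregression with coefficient $\rho\in(0,1)$ and standard innovations. Let $\zeta$ be independent standard Gaussian white noise. Give two adjacent nodes the states $y=\xi+\sqrt2\zeta$ and $\sqrt2\xi-\zeta$. The transition operator is the second quantization of $\operatorname{diag}(\rho,0)$, so it is self-adjoint and positive semidefinite. At $H=1$ we have $R=3$.

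By Gaussianity and the Kolmogorov–Szegő formula, the best risk from the entire past of $y$ is
$$\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\big(1+2|1-\rho e^{i\omega}|^2\big)\,d\omega\Big).$$
As $\rho\to1$, the argument of the logarithm tends uniformly to $|2-e^{i\omega}|^2$. So this risk tends to $4$, and the ratio tends to $4/3$. ∎
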